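\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\fV}{\mathfrak V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cp}{C_{\mathrm{pat}}}
\newcommand{\ext}[1]{{\textstyle\bigwedge^{#1}}}

\begin{document}
\title{Oblivious Transfer of $K$ Linear Combinations of $N$ Files over Erasure Channels: Large-Alphabet Capacity and Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $N$ long files over $\Fq$. A client wants $K$ linear combinations of them, must hide the coefficients, and must learn nothing else. Both parties are honest-but-curious. They share a public channel and an erasure channel with $Q$ input symbols and erasure probability $\epsilon$. If the client only selects files, the reciprocal of the capacity is known to be the \emph{maximum} of $\frac1{1-\epsilon}$ and $\frac{N-K}{K\epsilon}$. We show that for arbitrary linear combinations it tends to the \emph{sum} of these two terms as $q$ and $Q$ grow. The corresponding rate is achievable for all $q$ and $Q$. The converse covers all interactive protocols as $Q\to\infty$. For fixed $Q$, including the binary erasure channel, it is tight as $q\to\infty$ for protocols in which the client's messages depend on the channel output only through the erasure positions. Under the same condition on $Q$ or on the protocol, we determine the capacity of vector oblivious linear evaluation over every finite field. Finally, for large fields and long strings, we find the optimal cost of reducing the problem to any string oblivious transfer. In particular, $K$ linear combinations cost exactly twice as much as $K$ files.
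\end{abstract}

\section{Introduction}
Oblivious transfer (OT)~\cite{rabin,egl} is complete for secure two-party computation~\cite{kilian}, and a noisy channel makes it possible with information-theoretic security~\cite{ck}. The best rate at which a channel yields OT is its OT capacity~\cite{nw,ac}. For the binary erasure channel (BEC) with parameter $\epsilon$, this capacity is known for $1$-out-of-$2$ OT~\cite{ac} and for $1$-out-of-$N$ OT~\cite{wi}. Recently, Shekofteh and Chou~\cite{sc} showed that for $K$-out-of-$N$ OT it equals $\min\big(\frac{K\epsilon}{N-K},1-\epsilon\big)$. They also asked when a reduction to a smaller OT loses no rate.

In all of these results the client selects files. In secure computation, the client usually needs a function of them. Basic cases are vector oblivious linear evaluation (VOLE)~\cite{adinz}, oblivious polynomial evaluation~\cite{np}, and the product of a private matrix with the server's data. In each case, the client retrieves $K$ secret linear combinations of $N$ files. It receives $K$ files' worth of information and $N-K$ files' worth stays hidden, exactly as in $K$-out-of-$N$ OT. The arguments of~\cite{ac,sc} only count these two quantities, so they cannot tell whether computing is more expensive than selecting.

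In this paper, we determine how much more expensive it is. Our main contributions, all for honest-but-curious parties and long files, are:
$(i)$ the capacity $\big(\frac1{1-\epsilon}+\frac{N-K}{K\epsilon}\big)^{-1}$ for all $K$, $N$ and $\epsilon$, in the limit of large fields and large channel alphabets;
$(ii)$ the capacity of VOLE over every finite field, in the limit of large channel alphabets;
and $(iii)$ the optimal cost of reducing the problem to $K'$-out-of-$N'$ OT, for large fields and long strings.
In $(i)$ and $(ii)$, the achievability holds for every channel alphabet. The converses also hold for every channel alphabet if the protocol is \emph{pattern-based}, i.e., if the client's messages depend on the channel output only through the erasure positions. The erasure-channel protocols of~\cite{ac,wi,sc} are of this kind. We do not prove tightness for unrestricted protocols over a fixed alphabet such as that of the BEC.

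Linear demands raise the following difficulties.
\begin{itemize}
\item Achievability: The number of possible demands is at least $q^{K(N-K)}$, so the server cannot offer one string per demand. We encode the files into shares indexed by sets of demands, so that each share serves many demands at once. The identities of the Koszul complex let the client remove the terms meant for other demands, and show that nothing else is revealed.
\item Converse: We must compare the client's erasure patterns under many demands, although only one demand occurs in an execution. We place all these patterns on one probability space and consider demands that lie on a common line. Given one of them, all the others reveal the same new information, each from its own set of channel uses. An inequality of Shearer's type shows that the channel inputs must then be redundant. Channel uses may be received with unequal frequencies along the line, and we handle this by integrating over frequency thresholds with an explicit weight.
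\item Reduction: To reduce to $K'$-out-of-$N'$ OT without loss, the shares must form groups of $N'$ in which every demand needs exactly $K'$. We obtain such groups as the orbits of a cyclic shift.
\end{itemize}

We next compare with earlier work. With $M$ possible demands, the general protocol of~\cite{wi} has rate $\min(1-\epsilon,\frac{\epsilon}{M-1})$, which vanishes as $M$ grows. Gilboa's method~\cite{gilboa} uses $K(N-K)\lceil\log_2q\rceil$ bits of $1$-out-of-$2$ OT per bit of file length. Multiplication embeddings~\cite{bgmn} replace the factor $\log_2 q$ by a constant for fields of fixed characteristic, and fast rectangular matrix multiplication~\cite{lr} reduces the dependence on $K$ and $N$. We show that, for large fields and long strings, the optimal number is exactly $N$. The entropic lower bounds of~\cite{ac,sc,dm,ww} lead to the maximum of the two terms in $(i)$. To our knowledge, no earlier bound gives their sum. Linear demands have also been studied without server privacy, where the goal is a small download~\cite{sj,hes}.

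Several of our tools come from elsewhere. Indexing packets by subsets is the idea of coded caching~\cite{man}, and signed sums for linear demands appear in~\cite{wan}. Exterior algebra has been used to build storage codes~\cite{dlw}. Very long secrets were used to obtain constant rates for conditional disclosure of secrets in~\cite{aa}. We deliver shares over the channel as in~\cite{ac,wi,sc}. The converses build on the inequalities of Han~\cite{han} and Shearer~\cite{shearer} and on Plotkin's averaging argument~\cite{plotkin}.

Section~\ref{sec:ps} states the problem and Section~\ref{sec:mr} the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the achievability and the converse of the main theorem. Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Problem Statement}\label{sec:ps}
Let $[n]\triangleq\{1,\dots,n\}$, $1\le K<N$, and $L\triangleq N-K$. For a matrix $F$ with $N$ rows and a subspace $V\subseteq\Fq^N$, let $F_V\triangleq E_VF$, where the rows of $E_V$ are a fixed basis of $V$. A \emph{demand family} $\fV$ is a set of $M\ge2$ subspaces of $\Fq^N$ of dimension $K$. The erasure channel has an input alphabet of size $Q\ge 2$. It outputs its input with probability $1-\epsilon$ and an erasure symbol otherwise, where $0<\epsilon<1$. All random variables are discrete.

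\begin{definition}\label{def:prot}
An $(n,k)$ protocol for $\fV$ consists of
\begin{itemize}
\item a uniform matrix $F\in\Fq^{N\times k}$, whose rows are the server's files;
\item the client's demand $Z$, uniform over $\fV$;
\item local randomness $R_0$ at the client and $R_1$ at the server,
\end{itemize}
where $F,Z,R_0,R_1$ are independent. The server sends $X^n$ over the channel and the client observes $Y^n$. Public messages may be exchanged before, between and after the channel uses, and $U$ denotes all of them. Each channel input and each message of the server is a function of $F$, $R_1$ and the earlier messages. Each message of the client is a function of $Z$, $R_0$, the earlier channel outputs and the earlier messages. The client forms an estimate $\widehat F_Z$ from $(Z,R_0,Y^n,U)$. The protocol is \emph{pattern-based} if the client's messages depend on the channel outputs only through the positions of the erasures.
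\end{definition}

\begin{definition}\label{def:rate}
A rate $R$ is achievable if there is a sequence of $(n,k)$ protocols with $\frac{Kk\log q}{n\log Q}\to R$ and
\begin{align}
\mathbb P[\widehat F_Z\ne F_Z]&\to0,\label{c1}\\
I(Z;F,R_1,X^n,U)&\to0,\label{c2}\\
I(F;U,Y^n,R_0\,|\,F_Z,Z)&\to0.\label{c3}
\end{align}
The capacity $C(\fV)$ is the supremum of the achievable rates. Its restriction to pattern-based protocols is $\Cp(\fV)$.
\end{definition}
Conditions~\eqref{c1}, \eqref{c2} and~\eqref{c3} express reliability, client privacy and server privacy. The family $\fV_{\rm sel}$ of coordinate subspaces gives $K$-out-of-$N$ OT. The family of all subspaces of dimension $K$ is denoted by $\fV_{\rm all}$. We call $\fV$ \emph{complementary} if $N=2K$ and $V\cap V'=\{0\}$ for all distinct $V,V'\in\fV$. VOLE, in which the client retrieves $F_1+zF_2$ for a secret $z\in\Fq$, is a complementary family with $K=1$ and $M=q$.

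\section{Main Results}\label{sec:mr}
Section~\ref{sec:mr1} treats arbitrary linear demands, Section~\ref{sec:mr2} complementary families, and Section~\ref{sec:mr3} reductions and other channels.

\subsection{Capacity for linear demands}\label{sec:mr1}
Define
\[
C^\star\triangleq\left(\frac1{1-\epsilon}+\frac{N-K}{K\epsilon}\right)^{-1},\qquad \kappa\triangleq\frac{\min(K,L)}{\max(K,L)}.
\]
\begin{theorem}\label{th:main}
For all $q$, $Q$ and $\fV$, we have $C(\fV)\ge\Cp(\fV)\ge C^\star$. Conversely, for every integer $m$ with $1\le m<q^{\min(K,L)}$,
\begin{align*}
\Cp(\fV_{\rm all})&\le C^\star+\frac{3}{\kappa^2\sqrt m},\\
C(\fV_{\rm all})&\le C^\star+\frac1{\kappa^2}\left(\frac3{\sqrt m}+\frac{22\log(2m+2)}{\log Q}\right).
\end{align*}
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves the lower bound and Section~\ref{sec:conv} the upper bounds.
\end{proof}

The choices $m=\min(q-1,\lceil\log^2Q\rceil)$ and $m=q^{\min(K,L)}-1$ give the two parts of the next corollary.
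\begin{corollary}\label{cor:limit}
Fix $\epsilon$ and the ratio $K/N$.
\begin{enumerate}
\item $C(\fV_{\rm all})\to C^\star$ as $q,Q\to\infty$. For $Q=q$, the difference is $O(\log\log q/\log q)$.
\item For every $Q$, including the BEC, $\Cp(\fV_{\rm all})\to C^\star$ as $q^{\min(K,L)}\to\infty$. This includes binary files with $N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
By~\cite{sc}, the reciprocal of the $K$-out-of-$N$ OT capacity is $\max\big(\frac1{1-\epsilon},\frac{N-K}{K\epsilon}\big)$. Thus $C^\star$ is strictly smaller than that capacity for every $\epsilon$, is at least half of it, and is exactly half of it at $\epsilon=\frac{N-K}N$. The maximum of $C^\star$ over $\epsilon$ is $K/(\sqrt K+\sqrt L)^2$, attained at $\epsilon=\sqrt L/(\sqrt K+\sqrt L)$.
\end{remark}

\begin{example}
Let $N=10$, $K=6$ and $\epsilon=0.4$. Six files can be retrieved at rate $0.6$. Six arbitrary linear combinations can be retrieved at rate $0.3$, and this is optimal as $q,Q\to\infty$.
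\end{example}

\subsection{Capacity of VOLE over every field}\label{sec:mr2}
Let $P_M:[0,1]\to[0,1]$ be the piecewise linear function with corner points
\[
P_M\Big(\frac sM\Big)=\frac{s(M-s)}{M(M-1)},\qquad s=0,1,\dots,M,
\]
and let $h$ be the binary entropy function in bits.
\begin{theorem}\label{th:vole}
For all $q$ and $Q$ and every complementary family $\fV$ of size $M$,
\[
\Cp(\fV)=P_M(\epsilon),\qquad P_M(\epsilon)\le C(\fV)\le P_M(\epsilon)+\frac{h(\epsilon)}{\log_2Q}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:vole}.
\end{proof}
For $M=2$ we have $P_2(\epsilon)=\min(\epsilon,1-\epsilon)$, the capacity found in~\cite{ac}. For VOLE the function is $P_q$, which tends to $\epsilon(1-\epsilon)$ as $q\to\infty$. For $K=1$ and $N=2$, the family $\fV_{\rm all}$ is complementary with $M=q+1$, and $P_{q+1}(\epsilon)>\epsilon(1-\epsilon)=C^\star$. Hence, a term that depends on the field size is necessary in Theorem~\ref{th:main}.

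\subsection{Reductions and other channels}\label{sec:mr3}
Let $1\le K'<N'$. A \emph{reduction} is a protocol in which the channel uses are replaced by $\nu$ calls to an ideal $K'$-out-of-$N'$ OT on $\ell$-bit strings, with the server as sender. The calls may be adaptive, and public discussion is unrestricted. Its cost is $\nu\ell/(k\log_2q)$. Let $c_\ell(\fV)$ be the infimum of the limiting cost over sequences of reductions that satisfy \eqref{c1}--\eqref{c3} as $k\to\infty$, where each party's view includes its inputs to and outputs from the calls.

\begin{theorem}\label{th:red}
Fix $K$, $N$, $K'$ and $N'$.
\begin{enumerate}
\item For all $q$, $\ell$ and $\fV$, we have $c_\ell(\fV)\le\frac K{K'}+\frac{N-K}{N'-K'}$. This is achieved with no error, no leakage and no public discussion.
\item As $q,\ell\to\infty$, we have $c_\ell(\fV_{\rm all})\to\frac K{K'}+\frac{N-K}{N'-K'}$.
\item If $(K',N')=(1,2)$ and $\fV$ is complementary, then for every $q$ we have $\lim_{\ell\to\infty}c_\ell(\fV)=\frac{KM(M-1)}{2\lfloor M^2/4\rfloor}$.
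\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}
The limit in part 2) equals $2$ for $(K',N')=(K,N)$, and $N$ for $(K',N')=(1,2)$. By part 3), the optimal cost of VOLE from long $1$-out-of-$2$ OT strings is $2-\frac2q$ for even $q$ and $2-\frac2{q+1}$ for odd $q$.

Definitions~\ref{def:prot} and~\ref{def:rate} apply to any discrete memoryless channel with $Q$ inputs.
\begin{corollary}\label{cor:dmc}
For every discrete memoryless channel, $\frac12C(\fV_{\rm sel})\le C(\fV_{\rm all})\le C(\fV_{\rm sel})$. The constant $\frac12$ cannot be increased, for any $K$ and $N$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\section{Achievability of Theorem~\ref{th:main}}\label{sec:ach}
Section~\ref{sec:code} describes a basic code and Section~\ref{sec:priv} analyzes it. Section~\ref{sec:pack} combines copies of this code, and Section~\ref{sec:deliver} delivers the result over the channel.

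\begin{definition}
A \emph{share code} for $\fV$ with parameters $(k,n_0,p)$ is a randomized map from $F\in\Fq^{N\times k}$ to $n_0$ symbols of $\Fq$, together with a set of $pn_0$ positions for each $V\in\fV$. The symbols at these positions must determine $F_V$ and be independent of $F$ given $F_V$. We say that $V$ \emph{reads} these symbols.
\end{definition}

\subsection{Coding scheme}\label{sec:code}
Number the demands by $z\in[M]$, and write $E_z$ for their basis matrices. Let $\FF$ be an extension of $\Fq$ with more than $KM$ elements. By grouping columns, we regard $F$ as a matrix over $\FF$, which does not affect $\Fq$-linear combinations of its rows. The polynomial $\prod_z\det(E_zP)$ in the entries of an $N\times K$ matrix $P$ is nonzero and has degree $KM$. Hence, it is nonzero at some $P\in\FF^{N\times K}$. Complete $P$ to an invertible matrix $[P\ P']$ and write $F=Pa+P'b$. Then demand $z$ is equivalent to
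\begin{equation}\label{eq:normal}
a+A_zb,\qquad A_z\triangleq(E_zP)^{-1}E_zP'\in\FF^{K\times L}.
\end{equation}

Let $\ext s$ be the degree-$s$ part of the exterior algebra over $\FF$ with generators $e_1,\dots,e_M$. It has a basis $(e_\cS)$ indexed by the $s$-subsets $\cS$ of $[M]$. Let $\mu_z$ be left multiplication by $e_z$, and let $\iota_z$ be the contraction that removes $e_z$. Knowing $\iota_zx$ is equivalent to knowing the coefficients of $x$ whose index $\cS$ contains $z$. These operators satisfy
\[
\mu_z^2=\iota_z^2=0,\qquad \mu_z\mu_w=-\mu_w\mu_z,\qquad \iota_z\mu_w+\mu_w\iota_z=\mathbf 1\{z=w\}.
\]
They act componentwise on vectors, and commute with matrices over $\FF$. Define
\[
d\triangleq\sum_w\mu_w,\qquad d'\triangleq\sum_wA_w\otimes\mu_w:\ \FF^L\otimes\ext s\to\FF^K\otimes\ext{s+1}.
\]
Then, for every $z$,
\begin{equation}\label{eq:homotopy}
d^2=0,\qquad \iota_zd+d\iota_z=1,\qquad \iota_zd'+d'\iota_z=A_z.
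\end{equation}
Let $\mathcal B_s\triangleq d(\ext s)$ for $0\le s\le M-1$. By~\eqref{eq:homotopy}, $x=d\iota_zx$ for $x\in\mathcal B_s$, and $\iota_zd\iota_z=\iota_z$. Hence, $\iota_z$ maps $\mathcal B_s$ bijectively onto $\iota_z(\ext{s+1})$, and $\dim\mathcal B_s=\binom{M-1}s$.

\begin{algorithm}
\caption{The code of level $s$, for files of length $\binom{M-1}{s}$ over $\FF$}\label{alg}
\begin{algorithmic}[1]
\State Using a fixed basis of $\mathcal B_s$, write $a\in\FF^K\otimes\mathcal B_s$ and $b\in\FF^L\otimes\mathcal B_s$.
\State Draw $u$ uniformly from $\{u\in\FF^L\otimes\ext s:du=b\}$.
\State Set $v\triangleq a+d'u\in\FF^K\otimes\ext{s+1}$.
\State The shares are the coefficients $u_\cS\in\FF^L$, $|\cS|=s$, and $v_\cS\in\FF^K$, $|\cS|=s+1$. The set $\cS$ is the \emph{label} of the share.
\State Demand $z$ reads the shares whose label contains $z$. Equivalently, it reads $\iota_zu$ and $\iota_zv$.
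\end{algorithmic}
\end{algorithm}

\begin{example}
Let $M=3$ and $s=1$. Write the files as $a=(\alpha_2,\alpha_3)$ and $b=(u_2-u_1,u_3-u_1)$, with $\alpha_1=0$ and $u_1$ uniform. The shares are $u_1,u_2,u_3$ and $v_{ij}=\alpha_j-\alpha_i+A_iu_j-A_ju_i$ for $i<j$. Demand $1$ reads $u_1$, $v_{12}$ and $v_{13}$, and computes $v_{1j}+(A_j-A_1)u_1=\alpha_j+A_1(u_j-u_1)$ for $j=2,3$. These are the two columns of $a+A_1b$.
\end{example}

\subsection{Reliability and server privacy}\label{sec:priv}
\begin{lemma}\label{lem:level}
In Algorithm~\ref{alg}, the pair $(\iota_zu,\iota_zv)$ determines $a+A_zb$, and is independent of $(a,b)$ given $a+A_zb$.
\end{lemma}
\begin{proof}
Let $\rho\triangleq\iota_zu$. Since $d\iota_zb=b$, the element $u-\iota_zb$ is uniform over the kernel of $d$ and independent of $(a,b)$. Since $\iota_z^2=0$, we have $\rho=\iota_z(u-\iota_zb)$, so $\rho$ is independent of $(a,b)$. Next,
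\begin{align*}
\iota_zv\stackrel{(a)}=\iota_za+A_zu-d'\rho\stackrel{(b)}=\iota_z(a+A_zb)+(A_zd-d')\rho,
\end{align*}
where $(a)$ is the last identity in~\eqref{eq:homotopy}, and $(b)$ holds because $u=\iota_zdu+d\iota_zu=\iota_zb+d\rho$. Thus, the pair is a function of $a+A_zb$ and $\rho$, which proves the second claim. The pair also determines $\iota_z(a+A_zb)$, and applying $d$ gives $a+A_zb$.
\end{proof}

\subsection{Combining the levels}\label{sec:pack}
\begin{lemma}\label{lem:pack}
Let $1\le K'<N'$. There is a share code for $\fV$ with $p=K'/N'$ and
\[
\frac{n_0}k=\frac Kp+\frac L{1-p}.
\]
Its symbols form groups of $N'$ strings, all of the same length, and every demand reads exactly $K'$ whole strings in each group.
\end{lemma}
\begin{proof}
Let $L'\triangleq N'-K'$ and $n_s\triangleq K'^sL'^{M-s}$. For $0\le s\le M-1$, take $K'n_s$ independent copies of the code of level $s$, applied to disjoint sets of columns. The total file length over $\FF$ is
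\[
\sum_sK'n_s\binom{M-1}s=K'L'N'^{M-1}.
\]
Since $K'n_{s-1}=L'n_s$, at most $n_s(LK'+KL')$ symbols of $\FF$ carry any given label of size $s$. Pad with zeros so that equality holds.

Give each word $w\in\mathbb Z_{N'}^M$ the label $\{z:w_z\in\{0,\dots,K'-1\}\}$. Exactly $n_s$ words have any given label of size $s$. We can therefore assign to each word a string of $LK'+KL'$ symbols that carry its label. The groups are the cosets of the subgroup generated by $(1,\dots,1)$. Within a coset, $w_z$ takes each value once, so demand $z$ reads exactly $K'$ strings. Finally, $n_0/k=N'(LK'+KL')/(K'L')$, and Lemma~\ref{lem:level} shows that this is a share code.
\end{proof}

\subsection{Client privacy and achievable rate}\label{sec:deliver}
The following step is the index-set construction of~\cite{wi,sc}.
\begin{lemma}\label{lem:deliver}
A share code with parameters $(k,n_0,p)$, $0<p<1$, gives
$\Cp(\fV)\ge\frac{Kk}{n_0}\min\big(\frac{1-\epsilon}p,\frac\epsilon{1-p}\big)$.
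\end{lemma}
\begin{proof}
Take $j$ independent copies of the code. Encode the $j$ symbols in each of the $n_0$ positions injectively as $\lceil j\log_Qq\rceil$ elements of $\mathbb Z_Q$. This gives $n_1=n_0\lceil j\log_Qq\rceil$ elements, of which each demand reads $pn_1$.

The server sends $n$ independent uniform symbols. The client aborts unless at least $pn_1$ of them are received and at least $(1-p)n_1$ are erased. Otherwise, it sends an injection $\pi:[n_1]\to[n]$, chosen uniformly among those that map the elements it reads to received positions and the others to erased positions. The server adds $X_{\pi(i)}$ to the $i$-th element and publishes the sums.

The abort event depends only on the number of erasures. Given that number, the erasure pattern is invariant under permutations of $[n]$. Hence, $\pi$ is uniform over all injections, whatever the value of $(Z,F,R_1,X^n)$, and the left side of~\eqref{c2} is zero. The client decodes the elements it reads. The others are masked by independent uniform symbols that it never sees, so the left side of~\eqref{c3} is zero. The abort probability vanishes if $n_1/n$ converges to a number below $\min(\frac{1-\epsilon}p,\frac\epsilon{1-p})$.
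\end{proof}
Apply Lemma~\ref{lem:deliver} to the code of Lemma~\ref{lem:pack}, and let $K'/N'\to1-\epsilon$. The rate tends to $K\big(\frac K{1-\epsilon}+\frac L\epsilon\big)^{-1}=C^\star$.

\section{Converse of Theorem~\ref{th:main}}\label{sec:conv}
Fix a sequence of protocols that achieves a rate $R$. In this section, entropies are in base $Q$, and $\varphi\triangleq k\log_Qq$ is the entropy of one file, so that $K\varphi/n\to R$. For $\mathcal A\subseteq[n]$, we write $X_{\mathcal A}\triangleq(X_i)_{i\in\mathcal A}$. Sections~\ref{sec:couple} and~\ref{sec:line} set up the probability space. Section~\ref{sec:three} derives three inequalities, and Section~\ref{sec:combine} combines them.

\subsection{Coupling the demands}\label{sec:couple}
In the next lemma, $\cG_V$ plays the role of the set of non-erased positions when the demand is $V$. The lemma holds for every demand family.
\begin{lemma}\label{lem:couple}
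There are random sets $(\cG_V)_{V\in\fV}$, defined jointly with $(F,X^n,U)$, such that for every $V\in\fV$,
\begin{align}
H(F_V|U,\cG_V,X_{\cG_V})&=o(n),\label{eq:p1}\\
I(F;U,\cG_V,X_{\cG_V}|F_V)&=o(n),\label{eq:p2}\\
\EE|\cG_V|&=(1-\epsilon)n+o(n),\label{eq:p3}
\end{align}
and $F-(X^n,U)-(\cG_V)_{V\in\fV}$ is a Markov chain. For pattern-based protocols, $(F,X^n)-U-(\cG_V)_{V\in\fV}$ is a Markov chain as well.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:couple}.
\end{proof}

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item If $F$ is uniform, then for any $T$ and any subspaces $V,V'$,
\[
I(F;T|F_{V\cap V'})\le I(F;T|F_V)+I(F;T|F_{V'}).
\]
\item Let $b$ be a random matrix with $r$ rows, and let $S$ be a uniform $s$-dimensional subspace of $\Fq^r$, independent of $(b,T)$. Then $H(b_S|T,S)\ge\frac srH(b|T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1), the left side equals $I(F_{V'};T|F_{V\cap V'})+I(F;T|F_{V'})$. Since $F_V$ and $F_{V'}$ are independent given $F_{V\cap V'}$, the first term is at most $I(F_{V'};T|F_V)\le I(F;T|F_V)$. For part 2), generate $S$ as the span of a uniform $s$-subset of a uniform basis, and apply Han's inequality~\cite{han} for each basis.
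\end{proof}

From now on $\fV=\fV_{\rm all}$. For $A\in\Fq^{K\times L}$, let $V(A)$ be the row space of $[I\ A]$.
\begin{lemma}\label{lem:global}
We have $H(F|X^n,U)=o(n)$ and $I(F;U)=o(n)$.
\end{lemma}
\begin{proof}
By the Markov chain in Lemma~\ref{lem:couple} and~\eqref{eq:p1}, $H(F_V|X^n,U)=o(n)$ for every $V$, and the demands span $\Fq^N$. By~\eqref{eq:p2}, $I(F;U|F_V)=o(n)$ for every $V$. The demands intersect in $\{0\}$, so Lemma~\ref{lem:facts}.1 gives the second claim.
\end{proof}

\subsection{A random line of demands}\label{sec:line}
Represent the field with $q^{\min(K,L)}$ elements by square matrices of size $\min(K,L)$ over $\Fq$, and fix distinct nonzero elements $\theta_1,\dots,\theta_m$. These matrices and their differences are invertible. Draw the following, independently of each other and of the variables in Lemma~\ref{lem:couple}:
\begin{itemize}
\item uniform matrices $A_1,\dots,A_m\in\Fq^{K\times L}$;
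\item a matrix $D\in\Fq^{K\times L}$, uniform among those of full rank;
\item a uniform index $\xi\in[m]$.
\end{itemize}
Let $\Xi\triangleq(A_1,\dots,A_m,D,\xi)$. For $j\in[m]$, define $A_j'\triangleq A_1+\theta_jD$ if $K\le L$, and $A_j'\triangleq A_1+D\theta_j$ if $K>L$. Set
\begin{gather*}
V\triangleq V(A_1),\quad V'\triangleq V(A'_\xi),\quad \cG\triangleq\cG_V,\quad \cG'\triangleq\cG_{V'},\\
p_i\triangleq\frac1m\sum_{j=1}^m\mathbf 1\{i\in\cG_{V(A_j)}\},\qquad p_i'\triangleq\frac1m\sum_{j=1}^m\mathbf 1\{i\in\cG_{V(A_j')}\}.
\end{gather*}
Thus, $p_i$ and $p_i'$ are the frequencies with which position $i$ is received by independent demands and by demands on a line. We condition on three nested variables,
\[
\Omega_0\triangleq\big(U,A_1,\dots,A_m,\cG,(p_i)_{i\in[n]}\big),\quad \Omega\triangleq\big(\Omega_0,D,(p'_i)_{i\in[n]}\big),\quad \Omega'\triangleq(\Omega,\xi,\cG').
\]
Note that $D$ is independent of $(F,X^n,\Omega_0)$. We write $H_\Omega$ and $I_\Omega$ for entropy and mutual information under the conditional distribution given the realized value of $\Omega$. These are random variables, and their means are the usual conditional quantities. Define
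\[
\Delta\triangleq\frac3{2\sqrt m},\qquad\eta\triangleq\begin{cases}0&\text{for pattern-based protocols},\\ \frac{2\log(2m+2)}{\log Q}&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lem:sample}
We have $\EE|p_i-p_i'|\le\Delta$ for every $i$, and $I(F,X^n;\Omega'|U)\le\eta n$.
\end{lemma}
\begin{proof}
Fix all the sets of Lemma~\ref{lem:couple}, and let $\bar p_i$ be the fraction of matrices $A$ with $i\in\cG_{V(A)}$. Then $\EE(p_i-\bar p_i)^2\le\frac1{4m}$. If $D$ were uniform over all matrices, the $A'_j$ would be uniform and pairwise independent, and the same bound would hold for $p_i'$. A uniform matrix has full rank with probability at least $\prod_{j\ge1}(1-2^{-j})>\frac14$. Hence $\EE(p'_i-\bar p_i)^2\le\frac1m$, and the first claim follows.

Since $\Xi$ is independent of $(F,X^n,U)$, the mutual information equals $I(F,X^n;\cG,\cG',(p_i)_i,(p'_i)_i|U,\Xi)$. This is zero for pattern-based protocols, by Lemma~\ref{lem:couple}. In general, it is at most $n\log_Q(4(m+1)^2)$.
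\end{proof}

We record three consequences. First, let $\Omega_1$ be a function of $\Omega'$ that determines $U$, and let $S,T$ be functions of $(F,X^n,\Omega_1)$. Since $I(S;\Omega'|T,\Omega_1)\le I(F,X^n;\Omega'|U)$, we have
\begin{equation}\label{eq:cond}
H(S|T,\Omega')\ge H(S|T,\Omega_1)-\eta n.
\end{equation}
Second, \eqref{eq:p2} and~\eqref{eq:cond}, with $\Omega_1=(U,\Xi,\cG)$ or $\Omega_1=(U,\Xi,\cG')$, give
\begin{equation}\label{eq:sec}
I(F;\Omega',X_\cG|F_V,\Xi)\le\eta n+o(n),\qquad I(F;\Omega',X_{\cG'}|F_{V'},\Xi)\le\eta n+o(n).
\end{equation}
Third, Lemma~\ref{lem:global} and~\eqref{eq:cond}, with $\Omega_1=(U,\Xi)$, give
\begin{equation}\label{eq:unif}
H(F_V|\Omega)\ge K\varphi-\eta n-o(n).
\end{equation}

The next lemma is a form of Shearer's inequality~\cite{shearer} that allows $\cG'$ to depend on $X^n$. Given an order $\prec$ on $[n]$, let $[\prec i]$ denote the set of positions that precede $i$.
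\begin{lemma}\label{lem:shearer}
Let $\mathcal A\subseteq[n]$ and $\prec$ be functions of $\Omega$, and let $T$ be a function of $(F,X^n,\Omega)$. Then
\[
H(X_{\mathcal A\cap\cG'}|T,\Omega')\ge\EE\sum_{i\in\mathcal A}p_i'\,H_\Omega(X_i|X_{\mathcal A\cap[\prec i]},T)-\eta n.
\]
\end{lemma}
\begin{proof}
Let $Y_i'$ be $X_i$ if $i\in\cG'$, and an erasure otherwise. Then
\begin{align*}
H(X_{\mathcal A\cap\cG'}|T,\Omega')+\eta n&\stackrel{(a)}\ge I(X_{\mathcal A};\xi,\cG',X_{\mathcal A\cap\cG'}|T,\Omega)\\
&\stackrel{(b)}\ge\EE\sum_{i\in\mathcal A}I_\Omega(X_i;Y'_i|X_{\mathcal A\cap[\prec i]},T)\\
&\stackrel{(c)}=\EE\sum_{i\in\mathcal A}p'_i\,H_\Omega(X_i|X_{\mathcal A\cap[\prec i]},T),
\end{align*}
where $(a)$ follows from Lemma~\ref{lem:sample}, and $(b)$ from the chain rule and data processing. For $(c)$, the index $\xi$ is uniform and independent of everything that defines $(F,X^n,\Omega)$, and $p_i'$ is part of $\Omega$. Hence $\mathbb P[i\in\cG'|F,X^n,\Omega]=p'_i$.
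\end{proof}

\subsection{Three inequalities}\label{sec:three}
Order the positions by nonincreasing $p_i$, breaking ties by index, and call this order $\prec$. Define
\[
(t_i,B_i,\bar t\,)\triangleq\begin{cases}(1-p_i,\ \mathbf 1\{i\notin\cG\},\ \epsilon)&\text{if }K\le L,\\ (p_i,\ \mathbf 1\{i\in\cG\},\ 1-\epsilon)&\text{if }K>L.\end{cases}
\]
By~\eqref{eq:p3} and the exchangeability of $A_1,\dots,A_m$, for every function $g$,
\begin{equation}\label{eq:exch}
\EE\sum_it_i=\bar tn+o(n),\qquad\EE[g(t_i)B_i]=\EE[g(t_i)t_i].
\end{equation}

\begin{proposition}\label{prop}
There are random variables $\gamma_i,r_i\ge0$ and $\sigma_i$, with $\gamma_i+r_i=B_i$, such that, uniformly in $\tau\in[0,1]$ and with $\cJ\triangleq\{i:t_i\ge\tau\}$,
\begin{align}
\EE\sum_{i\in[n]}\gamma_i&\ge\max(K,L)\,\varphi-\eta n-o(n),\label{eq:i1}\\
\EE\sum_{i\in\cJ}(\kappa\gamma_i-\sigma_i)&\le2\eta n+o(n),\label{eq:i2}\\
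\EE\sum_{i\in\cJ}\big(t_i\sigma_i-(1-t_i)r_i\big)&\le(\Delta+3\eta)n+o(n).\label{eq:i3}
\end{align}
\end{proposition}
Informally, $\gamma_i$ is the information that position $i$ carries about the files, $\sigma_i$ is the part of it that concerns the line, and $r_i$ is the unused part of the position.

\begin{proof}[Proof for $K\le L$]
Let $V_*\triangleq V+V'$. This is the direct sum of $V$ and the row space of $[0\ D]$, so it does not depend on $\xi$. Let $T\triangleq(X_\cG,F_V)$ and
\[
\gamma_i\triangleq I_\Omega(X_i;F|X_{[\prec i]},T),\qquad\sigma_i\triangleq I_\Omega(X_i;F_{V_*}|X_{[\prec i]},T),\qquad r_i\triangleq B_i-\gamma_i.
\]
Then $0\le\sigma_i\le\gamma_i\le B_i$. The set $\cP\triangleq[n]\setminus\cJ$ is an initial segment of $\prec$. By the chain rule and Lemma~\ref{lem:global},
\begin{equation}\label{eq:sums}
\EE\sum_{i\in\cJ}\gamma_i=H(F|X_\cP,T,\Omega)-o(n),\qquad\EE\sum_{i\in\cJ}\sigma_i=H(F_{V_*}|X_\cP,T,\Omega)-o(n).
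\end{equation}
For $\tau=0$, the first identity and~\eqref{eq:sec} give~\eqref{eq:i1}.

Let $b$ consist of the last $L$ rows of $F$. Given $F_V$, the matrix $F$ is equivalent to $b$, and $F_{V_*}$ is equivalent to $Db$. Hence,
\begin{align*}
H(F_{V_*}|X_\cP,T,\Omega)\stackrel{(a)}\ge H(Db|X_\cP,T,\Omega_0,D)-\eta n\stackrel{(b)}\ge\kappa H(F|X_\cP,T,\Omega_0)-\eta n,
\end{align*}
where $(a)$ follows from~\eqref{eq:cond}, and $(b)$ from Lemma~\ref{lem:facts}.2, because $(b,X_\cP,T,\Omega_0)$ is independent of $D$. Replacing $\Omega_0$ by $\Omega$ can only reduce the last entropy, so~\eqref{eq:sums} gives~\eqref{eq:i2}.

Finally,
\begin{align*}
\EE\sum_{i\in\cJ}\sigma_i&\stackrel{(a)}\le H(F_{V_*}|X_\cP,T,\Omega')+\eta n\\
&\stackrel{(b)}\le H(X_{\cJ\cap\cG'}|X_\cP,T,\Omega')-H(X_{\cJ\cap\cG'}|F_{V_*},X_\cP,T,\Omega')+\eta n+o(n)\\
&\stackrel{(c)}\le\EE\sum_{i\in\cJ}p'_i\big(B_i-H_\Omega(X_i|X_{[\prec i]},F_{V_*},T)\big)+2\eta n+o(n)\\
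&\stackrel{(d)}\le\EE\sum_{i\in\cJ}p_i'(r_i+\sigma_i)+2\eta n+o(n).
\end{align*}
Here $(a)$ follows from~\eqref{eq:sums} and~\eqref{eq:cond}. Step $(b)$ follows from~\eqref{eq:p1} for $V'$, because $(F_V,F_{V'})$ determines $F_{V_*}$, and $X_{\cG'}$ is contained in $(X_\cP,X_{\cJ\cap\cG'})$. In $(c)$, the first entropy is at most $\EE|(\cJ\cap\cG')\setminus\cG|$, and the second is bounded by Lemma~\ref{lem:shearer}. In $(d)$, the entropy is at least $I_\Omega(X_i;F|X_{[\prec i]},F_{V_*},T)=\gamma_i-\sigma_i$. Since $0\le r_i+\sigma_i\le1$, replacing $p'_i$ by $p_i=1-t_i$ costs at most $\Delta n$. This gives~\eqref{eq:i3}.
\end{proof}

\begin{proof}[Proof for $K>L$]
Let $V_*\triangleq V\cap V'=\{y^{\mathsf T}[I\ A_1]:y^{\mathsf T}D=0\}$. This subspace does not depend on $\xi$. Given $(F,X^n,\Omega_0)$, it is uniform among the subspaces of $V$ of dimension $K-L=(1-\kappa)K$. For $i\in\cG$, define
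\[
\gamma_i\triangleq I_\Omega(X_i;F|X_{\cG\cap[\prec i]}),\quad\sigma_i\triangleq I_\Omega(X_i;F|F_{V_*},X_{\cG\cap[\prec i]}),\quad\rho_i\triangleq H_\Omega(X_i|F,X_{\cG\cap[\prec i]}).
\]
Set these to zero for $i\notin\cG$, and let $r_i\triangleq B_i-\gamma_i$. Then $0\le\rho_i\le r_i$ and $0\le\sigma_i+\rho_i\le1$. Now $\cJ$ is an initial segment of $\prec$. With $\mathcal A\triangleq\cJ\cap\cG$, the chain rule gives
\[
\EE\sum_{i\in\cJ}\gamma_i=I(X_{\mathcal A};F|\Omega),\quad\EE\sum_{i\in\cJ}(\gamma_i-\sigma_i)=I(X_{\mathcal A};F_{V_*}|\Omega),\quad\EE\sum_{i\in\cJ}\rho_i=H(X_{\mathcal A}|F,\Omega).
\]
For $\tau=0$, the first identity, \eqref{eq:p1} and~\eqref{eq:unif} give~\eqref{eq:i1}. Next,
\begin{align*}
I(X_{\mathcal A};F_{V_*}|\Omega)&\stackrel{(a)}\le(K-L)\varphi-H(F_{V_*}|X_{\mathcal A},\Omega_0,D)+\eta n\\
&\stackrel{(b)}\le(1-\kappa)\big(K\varphi-H(F_V|X_{\mathcal A},\Omega)\big)+\eta n\\
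&\stackrel{(c)}\le(1-\kappa)I(X_{\mathcal A};F|\Omega)+2\eta n+o(n),
\end{align*}
where $(a)$ follows from~\eqref{eq:cond}, $(b)$ from Lemma~\ref{lem:facts}.2 and further conditioning, and $(c)$ from~\eqref{eq:unif}. This is~\eqref{eq:i2}. Finally,
\begin{align*}
\EE\sum_{i\in\cJ}p'_i(\sigma_i+\rho_i)&\stackrel{(a)}\le H(X_{\mathcal A\cap\cG'}|F_{V_*},\Omega')+\eta n\\
&\stackrel{(b)}\le H(X_{\mathcal A\cap\cG'}|F,\Omega')+3\eta n+o(n)\\
&\le\EE\sum_{i\in\cJ}\rho_i+3\eta n+o(n).
\end{align*}
Step $(a)$ is Lemma~\ref{lem:shearer}. For $(b)$, the pair $(\Omega',X_{\mathcal A\cap\cG'})$ is a function of $(\Omega',X_\cG)$ and also of $(\Omega',X_{\cG'})$. Lemma~\ref{lem:facts}.1, applied for each value of $\Xi$, and~\eqref{eq:sec} then give $I(F;X_{\mathcal A\cap\cG'}|F_{V_*},\Omega')\le2\eta n+o(n)$. Replacing $p'_i$ by $p_i=t_i$ costs at most $\Delta n$, and $\rho_i\le r_i$. This gives~\eqref{eq:i3}.
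\end{proof}

\subsection{Combining the inequalities}\label{sec:combine}
Let $c\triangleq\kappa\bar t+1-\bar t$, so that $\kappa\le c\le1$. For $t\in[0,1]$, define
\[
\psi_0(t)\triangleq1+(1-\kappa)(t-2\bar t\,),\qquad\psi\triangleq\max(\psi_0,0),\qquad\lambda(t)\triangleq\kappa\bar t^{\,2}(1-t)+(1-\bar t\,)^2t.
\]
Both $\psi(t)$ and $t\psi(t)$ are continuous and nondecreasing, with values in $[0,2]$. Each is therefore an integral of the indicators $\mathbf 1\{t\ge\tau\}$ against a nonnegative measure of mass at most $2$. Integrate~\eqref{eq:i2} to obtain the weight $t\psi(t)$, integrate~\eqref{eq:i3} to obtain the weight $\psi(t)$, and add. The terms in $\sigma_i$ cancel, and we get
\begin{equation}\label{eq:weighted}
\EE\sum_i\psi(t_i)\big(\kappa t_i\gamma_i-(1-t_i)r_i\big)\le2(\Delta+5\eta)n+o(n).
\end{equation}
Expanding both sides verifies the identities
\begin{align*}
\lambda(t)-t(1-t)\psi_0(t)&=(t-\bar t\,)^2\big(1-(1-\kappa)(1-t)\big),\\
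\lambda(t)-t\big(c^2-\kappa t\psi_0(t)\big)&=\kappa(t-\bar t\,)^2\big(1+(1-\kappa)t\big).
\end{align*}
The right sides are nonnegative, $\lambda\ge0$, and $\psi\ge\psi_0$. Hence, the function $g(t)\triangleq\max\big((1-t)\psi(t),\,c^2-\kappa t\psi(t)\big)$ satisfies $tg(t)\le\lambda(t)$ on $[0,1]$. With $\delta_n\triangleq2(\Delta+5\eta)n+o(n)$, we have
\begin{align*}
c^2\,\EE\sum_i\gamma_i&\stackrel{(a)}\le\EE\sum_i\Big(\big(c^2-\kappa t_i\psi(t_i)\big)\gamma_i+(1-t_i)\psi(t_i)r_i\Big)+\delta_n\\
&\stackrel{(b)}\le\EE\sum_ig(t_i)B_i+\delta_n\\
&\stackrel{(c)}\le\EE\sum_i\lambda(t_i)+\delta_n\\
&\stackrel{(d)}=n\,\bar t(1-\bar t\,)c+\delta_n+o(n),
\end{align*}
where $(a)$ is~\eqref{eq:weighted}, $(b)$ uses $\gamma_i,r_i\ge0$ and $\gamma_i+r_i=B_i$, $(c)$ uses~\eqref{eq:exch} and $tg(t)\le\lambda(t)$, and $(d)$ uses~\eqref{eq:exch} and the fact that $\lambda$ is affine. By~\eqref{eq:i1},
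\[
R\le\frac K{\max(K,L)}\cdot\frac{\bar t(1-\bar t\,)}c+\frac{2\Delta+11\eta}{\kappa^2}.
\]
For both $K\le L$ and $K>L$, the first term equals $\frac{K\epsilon(1-\epsilon)}{K\epsilon+L(1-\epsilon)}=C^\star$. Substituting $\Delta$ and $\eta$ gives the two upper bounds of Theorem~\ref{th:main}.

\section{Concluding Remarks}\label{sec:concl}
For large alphabets, retrieving arbitrary linear combinations replaces the maximum of two costs, which governs $K$-out-of-$N$ OT, by their sum. The same formula gives the optimal reduction to any OT on long strings.

Two limitations remain. First, over a fixed alphabet such as that of the BEC, our converses are tight only for pattern-based protocols. In a general protocol, the erasure pattern can become correlated with the channel input given the public messages. We bound this effect by an entropy that is negligible only when $Q$ is large, and we do not know whether a protocol can exploit it. Second, our codes need files whose length is exponential in the number of demands, so they establish limits on the rate and are not practical.

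\appendices
\section{Proof of Theorem~\ref{th:vole}}\label{app:vole}
\subsection{Achievability}
Choose coordinates $(a,b)$ over $\Fq$ in which demand $M$ is $b$. Every other demand is complementary to it, and so has the form~\eqref{eq:normal} with $\FF=\Fq$ and $L=K$.

For $1\le s\le M-1$, apply Algorithm~\ref{alg} of level $s-1$ to the first $M-1$ demands, and add the element $M$ to the label of every share $u_\cS$. Demand $M$ then reads exactly $u$, which determines $b=du$ and is independent of $a$ given $b$. Every $s$-subset of $[M]$ now labels $K$ symbols. We obtain a share code with
\[
k=\binom{M-2}{s-1},\qquad n_0=K\binom Ms,\qquad p=\frac sM,\qquad\frac{Kk}{n_0}=P_M(p).
\]
For $s=0$ and $s=M$, use a dummy symbol and $k=0$. Concatenating copies of the codes for two consecutive values of $s$ gives $Kk/n_0=P_M(p)$ for every rational $p\in(0,1)$. Let $p\to1-\epsilon$ in Lemma~\ref{lem:deliver}, and use $P_M(1-\epsilon)=P_M(\epsilon)$.

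\subsection{Converse}
We use the units of Section~\ref{sec:conv} and the sets of Lemma~\ref{lem:couple}. For distinct $V,V'\in\fV$, let $T\triangleq(F_{V'},X_{\cG_{V'}},\cG_{V'},U)$. Then
\begin{align*}
K\varphi&\stackrel{(a)}=H(F|T)+o(n)\\
&\stackrel{(b)}=I(F;\cG_V,X_{\cG_V}|T)+o(n)\\
&\le I(F,X^n;\cG_V|U,\cG_{V'})+\EE|\cG_V\setminus\cG_{V'}|+o(n),
\end{align*}
where $(a)$ follows from~\eqref{eq:p2} and $L=K$, and $(b)$ from~\eqref{eq:p1}, because $(F_V,F_{V'})$ determines $F$. The first term in the last line is zero for pattern-based protocols. In general, it is at most $H(\cG_V)\le nh(\epsilon)/\log_2Q+o(n)$, by~\eqref{eq:p3} and the concavity of $h$.

Let $s_i\triangleq|\{V:i\in\cG_V\}|$. The average of $\EE|\cG_V\setminus\cG_{V'}|$ over ordered pairs of distinct demands is
\[
\sum_i\EE\frac{s_i(M-s_i)}{M(M-1)}=\sum_i\EE P_M\Big(\frac{s_i}M\Big)\le nP_M(1-\epsilon)+o(n),
\]
by the concavity of $P_M$ and~\eqref{eq:p3}. Dividing by $n$ completes the proof.

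\section{Proofs of Theorem~\ref{th:red} and Corollary~\ref{cor:dmc}}\label{app:red}
\subsection{Upper bounds on the cost}
Use the code of Lemma~\ref{lem:pack} and transfer each group by OT. Take many copies of the code, and split the resulting strings into pieces of $\ell$ bits, so that rounding is negligible. The server receives nothing, and the client receives exactly the shares it reads. The cost tends to $n_0/(N'k)=\frac K{K'}+\frac L{N'-K'}$, which proves part 1).

For part 3), use the code of Appendix~\ref{app:vole} with $s=M/2$ if $M$ is even. If $M$ is odd, use one copy each for $s=(M-1)/2$ and $s=(M+1)/2$. Pair every label with its complement. Each demand reads exactly one label of each pair, so each pair is a $1$-out-of-$2$ OT. The cost is
\[
\frac{n_0}{2k}=\frac K{2P_M(1/2)}=\frac{KM(M-1)}{2\lfloor M^2/4\rfloor}.
\]

\subsection{Lower bounds on the cost}
Take a sequence of reductions with limiting cost less than $c$, and add dummy calls so that the cost tends to $c$. Consider the erasure channel with $Q=2^\ell$ and $\epsilon=1-K'/N'$. The injection in the proof of Lemma~\ref{lem:deliver} turns $N'\nu(1+o(1))$ channel uses into $\nu$ groups of $N'$ uniform keys. In each group, the client knows a uniform $K'$-subset of the keys that is hidden from the server. This fails only on an event of vanishing probability that is independent of the inputs.

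Each call is then simulated perfectly, as in~\cite{beaver}. The client announces a uniform permutation among those that map its choice onto its known subset, and the server masks its strings with the permuted keys. We obtain a channel protocol of rate $K/(N'c)$. Hence,
\[
c_\ell(\fV)\ge\frac K{N'C(\fV)}.
\]
For this channel, $K/(N'C^\star)=\frac K{K'}+\frac L{N'-K'}$, so Corollary~\ref{cor:limit} gives part 2). Theorem~\ref{th:vole} gives the lower bound in part 3).

\subsection{Proof of Corollary~\ref{cor:dmc}}
The number of demands is fixed. Hence, \eqref{c1} and~\eqref{c3} hold conditionally on each demand, and~\eqref{c2} holds for every distribution of the demand. In particular, a protocol for $\fV_{\rm all}$ is one for $\fV_{\rm sel}$, which gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:pack} with $(K',N')=(K,N)$ and take many copies of the code, keeping the number of groups fixed. For each group, run an independent protocol for $\fV_{\rm sel}$ on uniform keys, in which the client selects the $K$ strings it reads. The server then publishes the strings masked by the keys. The runs are independent given $Z$, and their number is fixed, so~\eqref{c1} and~\eqref{c2} hold. By~\eqref{c3} for these runs, the unselected keys have vanishing mutual information with the client's views given the selected keys and $Z$. This quantity bounds the leakage through the masked strings that the client does not read, so~\eqref{c3} holds. One string from each group has total length $n_0/N=2k$, so the rate is halved.

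Finally, take the erasure channel with $\epsilon=L/N$. Lemma~\ref{lem:deliver}, with the files themselves as shares, gives $C(\fV_{\rm sel})\ge K/N$. By Corollary~\ref{cor:limit}, $C(\fV_{\rm all})\to K/(2N)$ as $q,Q\to\infty$.

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
Let $\cG$ be the set of non-erased positions in an actual execution, so that $Y^n$ is equivalent to $(\cG,X_\cG)$. Let $W$ be the channel law. Given $Z=V$, the probability that $(F,X^n,U,Y^n,R_0)=(f,x,u,y,r_0)$ factors as
\[
\alpha(f,x,u)\,\beta_V(r_0,y,u)\prod_iW(y_i|x_i).
\]
Here $\alpha$ accounts for the server's inputs and messages, with $R_1$ summed out, and $\beta_V$ accounts for the client's randomness and messages. Therefore, given $Z=V$, both $F-(U,Y^n)-R_0$ and $F-(X^n,U)-\cG$ are Markov chains. For a pattern-based protocol, $\beta_V$ depends on $y$ only through $\cG$. Summing over the outputs with a given pattern then shows that $(F,X^n)-U-\cG$ is a Markov chain.

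Given $Z=V$, the relations \eqref{eq:p1}--\eqref{eq:p3} hold with $\cG$ in place of $\cG_V$. The first follows from~\eqref{c1}, Fano's inequality and the chain $F-(U,Y^n)-R_0$. The second follows from~\eqref{c3}, and the third from the channel law.

Now draw $(F,X^n,U)$ from its unconditional distribution. Independently for each $V$, draw $\cG_V$ from the conditional distribution of $\cG$ given $(X^n,U,Z=V)$. For a pattern-based protocol, use the conditional distribution given $(U,Z=V)$. Where these are undefined, let $\cG_V$ be empty. The Markov chains in the lemma hold by construction.

By~\eqref{c2} and Pinsker's inequality, the distribution of $(F,X^n,U,\cG_V)$ is within total variation distance $\delta\to0$ of that of $(F,X^n,U,\cG)$ given $Z=V$. For small $\delta$, such a change alters the conditional entropy of a variable with alphabet $\mathcal X$ by at most $\delta\log_2|\mathcal X|+h(\delta)$ bits, whatever the conditioning variable~\cite[Lemma~1]{ww}. The matrix $F$ is uniform under both distributions, $k=O(n)$, and $|\cG_V|\le n$. Hence \eqref{eq:p1}--\eqref{eq:p3} carry over.

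\end{document}
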